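# Identifying Conditional Counterfactual Causal Effects in Monotone Binary Models by Counting Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional counterfactual causal effect (CCCE) of Zhao et al. [2023] attributes an outcome to a set of causes, given evidence about an individual. Their main theorem concerns binary models with independent noises and monotone mechanisms. It states that, under positivity and no confounding of the downstream variables, the CCCE of switching the causes from all zeros to all ones is identifiable for arbitrary evidence. We give a short, self-contained proof. For each variable we count the worlds, among the factual one and the two counterfactual ones, in which it equals 1. Every conditional tail probability of this count is an observational probability or a constant, so the chain rule identifies its law. The proof also covers any pair of interventions that brackets the factual values, and it recovers the original identification formulas.

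## 1 INTRODUCTION

A customer sees two advertisements and then buys the product. Whether the advertisements deserve the credit depends on what this customer would have done without them. The evidence and the question therefore belong to different worlds, while the data describe only one.

For one binary cause, Pearl [1999] identified the probabilities of necessity and sufficiency under exogeneity and monotonicity. Lu et al. [2023] treated one cause among several that may affect each other, and Li et al. [2024] allowed several effect variables. Zhao et al. [2023] introduced CCCE, which concerns a set of causes and admits any observed variables as evidence. Their main result, Theorem 3, is its identifiability. They reach it through three lemmas, two preliminary theorems and three corollaries.

In this paper we prove that theorem, in the same model, from one short lemma. Monotonicity orders the three worlds involved, and ordered bits can be recovered from their sum. The event "the sum is at least $j$" is then just the event "the $j$-th bit is 1", which concerns a single world. Since tail probabilities determine a distribution, single-world probabilities are all that we need to compute.

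Section 2 fixes notation and reviews earlier arguments. Section 3 defines CCCE and the count, and Section 4 contains the proof. Section 5 shows by example that two hypotheses cannot be dropped, and Section 6 concludes.

## 2 PRELIMINARY

### 2.1 NOTATION

The causes $\mathbf X=(X_1,\dots,X_p)$, the outcome $Y$ and the downstream variables $\mathbf Z$ are binary and listed in causal order. Put $X_{p+1}=Y$ and $\mathbf R=(\mathbf X,Y)$. We write $\mathbf r_{<i}$ for the first $i-1$ coordinates of a vector $\mathbf r$, and $\preceq$ for the coordinatewise order. The data are generated by

$$X_i=f_i(\mathbf R_{<i},\epsilon_i),\qquad i=1,\dots,p+1 .$$

Fix a nonempty $\mathbf S\subseteq\{1,\dots,p\}$. The potential outcomes $\mathbf X_{\mathbf x_{\mathbf S}}$ and $Y_{\mathbf x_{\mathbf S}}$ solve these equations, with the same noises, after the equations indexed by $\mathbf S$ are replaced by the constants $\mathbf x_{\mathbf S}$. In particular, $Y_{\mathbf x}=f_{p+1}(\mathbf x,\epsilon_{p+1})$. We also write

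$$m_i(\mathbf r)=\mathrm P\big(f_i(\mathbf r_{<i},\epsilon_i)=1\big),$$

which depends on $\mathbf r$ only through $\mathbf r_{<i}$. A quantity is *identifiable* if, under the stated assumptions, it is determined by the law of $(\mathbf X,Y,\mathbf Z)$.

### 2.2 RELATED IDENTIFICATION ARGUMENTS

Zhao et al. [2023], extending Lu et al. [2023], expand a counterfactual one variable at a time into pairs of potential outcomes, and reduce these to observational terms. Lowering and raising the causes have one lemma each. The evidence on $Y$ and on $\mathbf Z$ is added in later stages. Maiti et al. [2025] prove a general reduction lemma for monotone counterfactual queries and build an identification algorithm on it.

The shortest argument we know is in Zhou and Sun [2026, Theorem 1(i) and Section 3.1], who recover the result of Lu et al. while studying sharp bounds. Besides the ordering of the worlds and a product expansion, it has two steps:

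1. Show that the mechanisms remain independent given a complete factual record.
2. Compute the posterior law of each counterfactual response given the factual one, by cases on the factual value.

To give the CCCE theorem, it must be repeated for raising the causes and then averaged over the evidence. Our proof keeps the ordering, one product expansion and the averaging. It needs neither of the two steps, nor the repetition.

Our ingredients are classical. Running several worlds on shared noises is the twin-network idea of Balke and Pearl [1994]. For one variable and two worlds, our count is the classification into never-takers, compliers and always-takers [Angrist et al., 1996]. The correspondence between ordered binary vectors and one integer vector is the threshold decomposition used for monotone Boolean filters [Wendt et al., 1986]. What we add is the use of this encoding for the whole causal system, which reduces the theorem to the chain rule.

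## 3 DEFINITION OF CCCE AND THE WORLD COUNT

**Definition 1** (CCCE [Zhao et al., 2023])**.** *For $\mathbf x^0_{\mathbf S}\preceq\mathbf x^1_{\mathbf S}$, a subset $\mathbf W$ of $(\mathbf X,Y,\mathbf Z)$ and a value $\mathbf w$ of positive probability,*

$$\mathrm{CCCE}(\mathbf w)=\mathrm E\big(Y_{\mathbf x^1_{\mathbf S}}-Y_{\mathbf x^0_{\mathbf S}}\mid \mathbf W=\mathbf w\big).$$

When $\mathbf W=(\mathbf X,Y)$ we write $\mathrm{CCCE}(\mathbf x,y)$. Call $\mathbf x$ *bracketed* if $\mathbf x^0_{\mathbf S}\preceq\mathbf x_{\mathbf S}\preceq\mathbf x^1_{\mathbf S}$. Zhao et al. impose this condition in their Theorem 2, on which their Theorem 3 rests. They focus on the *standard contrast* $\mathbf x^0_{\mathbf S}=\mathbf 0$, $\mathbf x^1_{\mathbf S}=\mathbf 1$, for which every $\mathbf x$ is bracketed.

**Definition 2** (World count)**.** *Define three binary vectors $\mathbf R^{(1)},\mathbf R^{(2)},\mathbf R^{(3)}$ recursively by*

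$$
\begin{aligned}
R_i^{(j)}&=f_i\big(\mathbf R^{(j)}_{<i},\epsilon_i\big) &&\text{for } i\notin\mathbf S,\\
\big(R_i^{(1)},R_i^{(2)},R_i^{(3)}\big)&=\big(\max\{x_i^1,X_i\},\;X_i,\;\min\{x_i^0,X_i\}\big) &&\text{for } i\in\mathbf S .
\end{aligned}
$$

*The world count is $\mathbf N=\mathbf R^{(1)}+\mathbf R^{(2)}+\mathbf R^{(3)}$.*

For the standard contrast, the second line is simply $(1,X_i,0)$. The middle world is the factual one, $\mathbf R^{(2)}=\mathbf R$. Whenever $\mathbf X$ is bracketed, the other two solve the intervened equations, so that

$$R^{(1)}_{p+1}=Y_{\mathbf x^1_{\mathbf S}},\qquad R^{(3)}_{p+1}=Y_{\mathbf x^0_{\mathbf S}}. \tag{1}$$

## 4 IDENTIFIABILITY OF CCCE

### 4.1 ASSUMPTIONS

**Assumption 1** (No confounding)**.**

(a) The noises $\epsilon_1,\dots,\epsilon_{p+1}$ are independent.

(b) $(Y_{\mathbf x},\mathbf X_{\mathbf x'_{\mathbf S}})\perp\mathbf Z\mid\mathbf X,Y$ for all $\mathbf x$ and $\mathbf x'_{\mathbf S}$.

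**Assumption 2** (Monotonicity)**.** For each $i\le p+1$, $f_i(\mathbf a,\epsilon_i)\le f_i(\mathbf a',\epsilon_i)$ whenever $\mathbf a\preceq\mathbf a'$.

These are the hypotheses of Zhao et al. Assumption 1(a) is the data generating model of their Section 2.1, and it implies their Assumptions 1(a) and 1(b). Assumption 1(b) is their Assumption 1(c), and Assumption 2 is their Assumption 2.

Since $\mathbf R_{<i}$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$, Assumption 1(a) gives

$$m_i(\mathbf r)=\mathrm P(X_i=1\mid\mathbf R_{<i}=\mathbf r_{<i}) \tag{2}$$

whenever the right side is defined. Thus every $m_i$ is identifiable under *positivity*, meaning that $\mathrm P(\mathbf X=\mathbf x)>0$ for all $\mathbf x$. Zhao et al. assume tacitly that the conditional probabilities in their formulas are defined. Section 4.4 shows that this weaker condition is enough here too.

### 4.2 THE LAW OF THE WORLD COUNT

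For $\mathbf n\in\{0,1,2,3\}^{p+1}$, let $\mathbf n^{(j)}$ be the binary vector with coordinates $\mathbb 1\{n_i\ge j\}$. Put $t_{i,0}=1$, $t_{i,4}=0$ and

$$
(t_{i,1},t_{i,2},t_{i,3})(\mathbf n)=
\begin{cases}
\big(m_i(\mathbf n^{(1)}),\;m_i(\mathbf n^{(2)}),\;m_i(\mathbf n^{(3)})\big), & i\notin\mathbf S,\\[3pt]
\big(\max\{x_i^1,m_i(\mathbf n^{(2)})\},\;m_i(\mathbf n^{(2)}),\;\min\{x_i^0,m_i(\mathbf n^{(2)})\}\big), & i\in\mathbf S .
\end{cases}
$$

This is Definition 2 with each mechanism replaced by its mean.

**Lemma 1.** *Under Assumptions 1(a) and 2, $R_i^{(j)}=\mathbb 1\{N_i\ge j\}$ for all $i$ and $j=1,2,3$, and*

$$\mathrm P(\mathbf N=\mathbf n)=\pi(\mathbf n):=\prod_{i=1}^{p+1}\big[t_{i,n_i}(\mathbf n)-t_{i,n_i+1}(\mathbf n)\big]. \tag{3}$$

*Proof.* By induction on $i$, we have $R_i^{(1)}\ge R_i^{(2)}\ge R_i^{(3)}$: this holds by definition for $i\in\mathbf S$, and by monotonicity for $i\notin\mathbf S$. Hence $R_i^{(j)}=\mathbb 1\{N_i\ge j\}$.

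The event $H=\{\mathbf N_{<i}=\mathbf n_{<i}\}$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$, so it is independent of $\epsilon_i$. It also fixes the three inputs $\mathbf R^{(j)}_{<i}=\mathbf n^{(j)}_{<i}$. On $H$, therefore, $R_i^{(j)}$ equals a function of $\epsilon_i$ alone, namely a constant or $f_i$ at a fixed input, and this function has mean $t_{i,j}(\mathbf n)$. So

$$\mathrm P(H,\,N_i\ge j)=\mathrm P\big(H,\,R_i^{(j)}=1\big)=\mathrm P(H)\,t_{i,j}(\mathbf n).$$

The outer equality is trivial for $j=0$ and $j=4$. Subtracting the case $j=n_i+1$ from the case $j=n_i$, and iterating over $i$, gives (3). □

### 4.3 THE GENERAL IDENTIFIABILITY RESULT

The following is Theorem 3 of Zhao et al. [2023], together with an explicit formula for its summands. Equation (4) is their Equation (15).

**Theorem 1.** *Under Assumptions 1 and 2, for any subset $\mathbf W$ of $(\mathbf X,Y,\mathbf Z)$ and any $\mathbf w$ of positive probability,*

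$$\mathrm{CCCE}(\mathbf w)=\sum_{(\mathbf x,y,\mathbf z)\supseteq\mathbf w}\mathrm{CCCE}(\mathbf x,y)\;\mathrm P(\mathbf X=\mathbf x,Y=y,\mathbf Z=\mathbf z\mid\mathbf W=\mathbf w), \tag{4}$$

*where the sum runs over the records of positive probability that agree with $\mathbf w$. For each such record with $\mathbf x$ bracketed,*

$$\mathrm{CCCE}(\mathbf x,y)=\frac{1}{\mathrm P(\mathbf X=\mathbf x,Y=y)}\sum_{\substack{\mathbf n:\ \mathbf n^{(2)}=(\mathbf x,y)\\ n_{p+1}\in\{1,2\}}}\pi(\mathbf n). \tag{5}$$

*Hence, under positivity, $\mathrm{CCCE}(\mathbf w)$ is identifiable whenever every $\mathbf x$ in (4) is bracketed. For the standard contrast, this holds for all evidence.*

*Proof.* For any $\mathbf x'_{\mathbf S}$, the structural equations give

$$Y_{\mathbf x'_{\mathbf S}}=\sum_{\mathbf c\in\{0,1\}^p}\mathbb 1\{\mathbf X_{\mathbf x'_{\mathbf S}}=\mathbf c\}\,Y_{\mathbf c}.$$

By Assumption 1(b), each term has the same conditional mean given $(\mathbf X,Y,\mathbf Z)$ as given $(\mathbf X,Y)$. So (4) is the law of total expectation.

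When $\mathbf X$ is bracketed, (1) and Lemma 1 give

$$Y_{\mathbf x^1_{\mathbf S}}-Y_{\mathbf x^0_{\mathbf S}}=\mathbb 1\{N_{p+1}\ge1\}-\mathbb 1\{N_{p+1}\ge3\}.$$

Since $(\mathbf X,Y)=\mathbf N^{(2)}$, Equation (5) follows from (3). Under positivity, $\pi$ is identifiable by (2). □

This completes the proof of the main theorem. The outcome was treated like any other variable, both interventions were handled at once, and the evidence entered only at the end.

### 4.4 THE ORIGINAL IDENTIFICATION FORMULAS

Zhao et al. express $\mathrm{CCCE}(\mathbf x,y)$ through their Equations (7), (8), (11) and (12). Theorem 1 does not use these equations. We derive them to show that no part of their result is lost.

**Corollary 1.** *Suppose Assumptions 1(a) and 2 hold, and let $\mathbf x$ be bracketed with $\mathrm P(\mathbf X=\mathbf x)>0$. Put $k=\min\mathbf S$, $I=\{k,\dots,p\}\setminus\mathbf S$ and $\alpha_i=\mathrm P(X_i=x_i\mid\mathbf X_{<i}=\mathbf x_{<i})$. Then*

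$$\mathrm P(Y_{\mathbf x^0_{\mathbf S}}=1\mid\mathbf X=\mathbf x)=\sum_{\mathbf c\preceq\mathbf x}m_{p+1}(\mathbf c)\prod_{i\in I}\Big[1-x_ic_i+x_i(-1)^{1-c_i}\frac{m_i(\mathbf c)}{\alpha_i}\Big], \tag{6}$$

$$\mathrm P(Y_{\mathbf x^1_{\mathbf S}}=1\mid\mathbf X=\mathbf x)=\sum_{\mathbf c\succeq\mathbf x}m_{p+1}(\mathbf c)\prod_{i\in I}\Big[x_i+c_i-x_ic_i+(1-x_i)(-1)^{c_i}\frac{1-m_i(\mathbf c)}{\alpha_i}\Big]. \tag{7}$$

*Both sums are restricted to $\mathbf c_{<k}=\mathbf x_{<k}$, with $\mathbf c_{\mathbf S}=\mathbf x^0_{\mathbf S}$ in (6) and $\mathbf c_{\mathbf S}=\mathbf x^1_{\mathbf S}$ in (7). Moreover, if $\mathrm P(\mathbf X=\mathbf x,Y=y)>0$, then*

$$\mathrm{CCCE}(\mathbf x,y)=1-\frac{\mathrm P\big(Y_{\mathbf x^{1-y}_{\mathbf S}}=y\mid\mathbf X=\mathbf x\big)}{\mathrm P(Y=y\mid\mathbf X=\mathbf x)}. \tag{8}$$

*Proof.* On $\{\mathbf X=\mathbf x\}$, the causes in world 3 take a value $\mathbf c$ in the range of the sum (6). Count only worlds 2 and 3 in the proof of Lemma 1. This writes $\mathrm P(\mathbf X=\mathbf x,\mathbf R^{(3)}_{<p+1}=\mathbf c)$ as a product of one-step probabilities over $i\le p$. For $i\notin I$, $R_i^{(3)}$ is a function of $X_i$, so the factor is $\alpha_i$. For $i\in I$, the two tails are $m_i(\mathbf x)$ and $m_i(\mathbf c)$, so the factor is

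$$m_i(\mathbf c),\quad m_i(\mathbf x)-m_i(\mathbf c),\quad 1-m_i(\mathbf x)\qquad\text{for }(x_i,c_i)=(1,1),\ (1,0),\ (0,0).$$

In each case this is $\alpha_i$ times the bracket in (6). The independent noise $\epsilon_{p+1}$ then gives $R^{(3)}_{p+1}=1$ with probability $m_{p+1}(\mathbf c)$. Summing over $\mathbf c$ and dividing by $\mathrm P(\mathbf X=\mathbf x)=\prod_{i\le p}\alpha_i$ proves (6).

For worlds 1 and 2, the factors for $i\in I$ are instead

$$m_i(\mathbf x),\quad m_i(\mathbf c)-m_i(\mathbf x),\quad 1-m_i(\mathbf c)\qquad\text{for }(x_i,c_i)=(1,1),\ (0,1),\ (0,0).$$

These are $\alpha_i$ times the bracket in (7), which follows in the same way.

Finally, $Y_{\mathbf x^0_{\mathbf S}}\le Y\le Y_{\mathbf x^1_{\mathbf S}}$ on $\{\mathbf X=\mathbf x\}$, so on that event

$$\big(Y_{\mathbf x^1_{\mathbf S}}-Y_{\mathbf x^0_{\mathbf S}}\big)\,\mathbb 1\{Y=y\}=\mathbb 1\{Y=y\}-\mathbb 1\{Y_{\mathbf x^{1-y}_{\mathbf S}}=y\}.$$

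Taking means given $\mathbf X=\mathbf x$ and dividing by $\mathrm P(Y=y\mid\mathbf X=\mathbf x)$ gives (8). □

Positivity was not used in proving (4) or (6)–(8). Substituting (2) turns (6)–(8) into the original formulas, which therefore identify CCCE whenever the conditional probabilities occurring in them are defined.

## 5 EXAMPLES

The first example illustrates Theorem 1. The other two show that its hypotheses do not weaken the original theorem, because the broader readings are false. In all three, $\mathbf Z$ is empty.

**Probability of necessity.** Take $p=1$ and the standard contrast, with $a=\mathrm P(X_1=1)\in(0,1)$, $u=m_2(0)$ and $v=m_2(1)>0$. For the evidence $X_1=Y=1$, only $\mathbf n=(2,2)$ can contribute to (5), and $\pi(2,2)=a(v-u)$. Thus $\mathrm{CCCE}(1,1)=(v-u)/v$, the formula of Pearl [1999].

**Independence of the noises cannot be dropped.** Assumptions 1(a) and 1(b) of Zhao et al. say only that each $f_i(\mathbf a,\epsilon_i)$ is independent of the factual $\mathbf R_{<i}$. Detached from their data generating model, these statements do not suffice.

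Let $X_1$ and $B$ be fair bits and let $(M_0,M_1)$ be uniform on $\{(0,0),(0,1),(1,1)\}$, the three being independent. Put $X_2=M_{X_1}$ and $Y_{x_1x_2}=\max\{x_1,x_2D\}$, with two choices of $D$:

- In the first model, $D=B$.
- In the second, $D=M_0$ on $\{\mathbf X=(1,1)\}$ and $D=B$ elsewhere.

In both models, $D$ is a fair bit independent of $\mathbf X$. So they have the same observational law, and both satisfy the independence statements above, monotonicity and positivity. For $\mathbf S=\{1\}$ and the standard contrast, the individual effect is $1-M_0D$. Given $\mathbf X=(1,1)$, its mean is $3/4$ in the first model and $1/2$ in the second.

**Bracketing cannot be dropped.** Let $X_1,X_2,B$ be independent fair bits, and put $Y_{00}=0$, $Y_{11}=1$ and $Y_{10}=B$. Take $Y_{01}=B$ in one model and $Y_{01}=1-B$ in another. Both satisfy Assumptions 1 and 2 and positivity, and they have the same observational law. Let $\mathbf S=\{1,2\}$, $\mathbf x^0_{\mathbf S}=(0,0)$ and $\mathbf x^1_{\mathbf S}=(0,1)$. For the unbracketed evidence $\mathbf X=(1,0)$, $Y=1$, the CCCE is 1 in the first model and 0 in the second.

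## 6 CONCLUDING REMARKS

With independent noises and monotone binary mechanisms, the factual world and two worlds that bracket it form a single four-valued Bayesian network. Under positivity its transition probabilities can be read from the data, and CCCE given $(\mathbf X,Y)$ is an ordinary conditional probability in this network. The argument relies on recovering ordered values from their sum. This already fails for three-valued variables, since $2+0=1+1$, so the proof does not extend directly to categorical models.
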